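# How Accurately Can the Impact of Environmental Factors Be Measured in a Nonparametric Production Model?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local impact of $r$ environmental factors on a technology with $p$ inputs and $q$ outputs is commonly measured by $\tau^z$, the conditional mean of the ratio of conditional to unconditional efficiency. The available limit theorem for its estimator contains a first-stage bias that can dominate the sampling error. We determine how accurately $\tau^z$ can be estimated. We assume that the frontiers are Lipschitz in the inputs and the output mix, which range over a known convex set, and $\beta$-Hölder in the environment. The density is bounded, and bounded away from zero near the frontier, and $z\mapsto\tau^z$ is $s$-Hölder. Under a condition on the upper envelope of the frontiers, the minimax rate is
$$n^{-s/(2s+r)}+(n\log n)^{-1/(p+q+r/\beta)} .$$
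When the ratios have variance bounded away from zero, we also obtain uniformly valid confidence intervals of nearly optimal length in every dimension. In this model the known-frontier rate is attainable if and only if $p+q+r/\beta\le 2+r/s$. Otherwise every estimator misses it at some fixed distribution. The envelope condition is automatic if $\beta\le1$, or if $r=1$ and $\beta\le2$. In all other cases, dropping it increases the second term by a factor lying between two positive powers of $\log n$.

**Keywords:** conditional efficiency measures, nonparametric frontiers, minimax rates, bias correction, confidence intervals

**JEL Classification:** C13, C14, D24

## 1 Introduction and Basic Notations

Producers that use similar resources may face different opportunities, because regulation, location or market conditions change what can be produced. An analyst who finds such an effect needs to know how large it is and how precisely it has been measured. Precision is the harder question, since the frontiers being compared must themselves be estimated.

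Let $X\in\mathbb R_+^p$ be the inputs, $Y\in\mathbb R_+^q$ the outputs and $Z\in\mathcal Z\subset\mathbb R^r$ the environmental factors. We observe $n$ independent copies of $(X,Y,Z)$ from a Data Generating Process (DGP) $P$. Following Cazals et al. (2002) and Daraio and Simar (2005), let $\Psi^z$ be the attainable set in environment $z$ and let $\Psi=\bigcup_z\Psi^z$. Write $\lambda(x,y|z)$ and $\lambda(x,y)$ for the Farrell output scores relative to these sets. The parameter of interest is
$$\tau^z=\mathbb E\left[\frac{\lambda(X,Y|Z)}{\lambda(X,Y)}\,\Big|\,Z=z\right]. \tag{1.1}$$
It equals one under separability, that is, when $\Psi^z$ does not depend on $z$.

Bădin, Daraio and Simar (2010), hereafter BDS, estimate (1.1) by regressing ratios of free disposal hull (FDH) scores on $Z$. Their main result, equations (3.8)–(3.9) of that paper, is stated under unspecified regularity conditions with a sketch of proof. With the usual bandwidth it reads
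$$n^{2/(r+4)}\big(\hat\tau_n^z-\tau^z-n^{-\kappa}\mu^z\big)\xrightarrow{\mathcal L}\mathcal N(cB^z,V^z),\qquad \kappa=\frac{4}{(r+4)(p+q)}. \tag{1.2}$$
They then construct intervals by subsampling and neglect $n^{-\kappa}\mu^z$. If $p+q\ge3$ and $\mu^z\neq0$, however, this term is of larger order than the width of the intervals. So is the discrepancy in their equation (3.13).

Later work has addressed such biases for global averages. Kneip et al. (2015) obtain central limit theorems for mean efficiency by a generalized jackknife, combined with averaging over a subsample in higher dimensions. Daraio et al. (2018) extend this to mean conditional efficiency and test separability. The underlying conditional FDH estimator has rate $n^{-1/(p+q+r)}$ with the best bandwidth (see Jeong et al., 2010, and Bădin et al., 2019). Florens et al. (2014) and Mastromarco et al. (2025) avoid localizing the frontier in $z$ by imposing a location-scale structure. For integral functionals of a single boundary, Reiß and Selk (2017) and Reiß and Wahl (2019) find optimal rates when the intensity is known. To our knowledge, no previous result gives the optimal rate for (1.1), or decides whether the bias in (1.2) can be removed.

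We settle both questions in the model of Section 2. For frontiers that are $\beta$-Hölder in $z$, we construct ratios whose total contribution to the error of the regression has order
$$\rho_n=(n\log n)^{-1/D},\qquad D=d+r/\beta,\qquad d=p+q, \tag{1.3}$$
and we prove that this order cannot be improved. For $\beta=2$, $\rho_n$ is smaller than $n^{-\kappa}$ in every dimension, and polynomially smaller when $p+q\ge3$. It is also polynomially smaller than $n^{-1/(p+q+r)}$ for every $\beta>1$. The obstacle to further improvement is the unconditional frontier, which is a maximum over environments.

Several tools are borrowed. Polynomial approximation of nonsmooth functionals comes from Lepski et al. (1999) and Cai and Low (2011), and our use of Chebyshev polynomials to gain a factor $\log n$ follows Wu and Yang (2019). The pilot frontier is of the type studied by Hall et al. (1998) and Jirak et al. (2014), and the sample splitting goes back to Schick (1986). The lower bound uses Špalek's (2008) dual polynomial for the OR function, interpreted as a pair of indistinguishable distributions as in Bogdanov et al. (2016). A related erasure problem is studied by Polyanskiy et al. (2017).

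Section 2 sets out the model. Section 3 presents the estimator and the confidence intervals, and Section 4 gives the lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2 Effect of $Z$ on the Frontier

### 2.1 Efficiency scores and frontier functions

Let $T=|Y|_1$ be the sum of the outputs and let
$$V=(X,Y^1/T,\dots,Y^{q-1}/T)\in\mathbb R^{d-1}$$
collect the inputs and the output mix. We assume that $V$ takes values in a known compact convex set $\mathcal V$ with nonempty interior, on which the inputs are positive. We take $\mathcal Z=[0,1]^r$. Inputs and outputs are freely disposable, but the technology need not be convex.

In these coordinates $\Psi^z$ is described by $t\le\varphi(v,z)$. The frontier of $\Psi$ is the envelope $\varphi^*(v)=\max_z\varphi(v,z)$. The ratio in (1.1) is therefore
$$R(v|z)=\varphi(v,z)/\varphi^*(v).$$
We write $R_i=R(V_i|Z_i)$ and $\sigma^{2,z}=\mathrm{Var}(R_i|Z_i=z)$.

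### 2.2 Assumptions on the DGP

Let $\mathcal H(\beta,A)$ consist of the functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $A$, those of highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $A$. Lebesgue measure is denoted by $|\cdot|$.

Fix $\beta,s>0$, an interior point $z_0$ of $\mathcal Z$, and a constant $A\geq1$ such that $U=\{z:|z-z_0|_\infty\le1/A\}\subset\mathcal Z$. We abbreviate $\tau=\tau^{z_0}$.

**(A1) Frontiers.** We have $1/A\le\varphi\le A$. Each $\varphi(\cdot,z)$ is $A$-Lipschitz on $\mathcal V$, and each $\varphi(v,\cdot)$ belongs to $\mathcal H(\beta,A)$.

**(A2) Density.** $(V,Z,T)$ has a density $f\le A$ that vanishes for $t>\varphi(v,z)$. On the *layer* $\{\varphi(v,z)-1/A\le t\le\varphi(v,z)\}$, we have $f\ge1/A$.

**(A3) Envelope.** For each $v$, either $\varphi(v,\cdot)$ attains its maximum at a vertex of $\mathcal Z$, or
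$$\big|\{z:\varphi(v,z)\ge\varphi^*(v)-u\}\big|\ge u^{r/\beta}/A\qquad\text{for }0<u\le1/A. \tag{2.1}$$

**(A4) Regression.** On $U$, the function $z\mapsto\tau^z$ belongs to $\mathcal H(s,A)$.

We use three nested classes of DGPs:

- $\mathcal F_0$ is defined by (A1), (A2) and (A4).
- $\mathcal F$ adds (A3).
- $\mathcal F_+$ adds, further, that $\sigma^{2,z}\ge1/A$ on $U$.

### 2.3 What does the envelope condition require?

After enlarging $A$, condition (A3) follows from (A1) in each of these cases.

1. The frontier is monotone in each environmental factor. The maximum is then at a vertex. This includes separability.
2. $\beta\le1$.
3. $\beta\le2$ and, for each $v$, the maximum is attained at an interior point.
4. $\beta\le2$ and $r=1$.

In cases 2 and 3 a maximizer $z^*$ satisfies $\varphi(v,z)\ge\varphi^*(v)-C|z-z^*|^\beta$, which gives (2.1). In case 4 a maximizer is either interior or a vertex.

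Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed quantities above and on the kernel and the exponent $\eta$ introduced below. All bounds are for sufficiently large $n$, uniformly in $P$.

## 3 Nonparametric Estimator

### 3.1 Estimation of the ratios

A region lies above a frontier when its probability is zero. We estimate the indicator of this property by a signed function of the number of observations in the region, and then integrate over the height of the region. The signs cancel most of the bias, and averaging over firms removes the extra noise.

Fix $\eta\in(0,1)$. Write $\ell=\log n$ and $\rho=\rho_n$, and set
$$\delta=\rho\ell^3,\quad \Delta=\rho\ell^4,\quad \epsilon=\tfrac15\min(\eta,1/D),\quad L=\lceil\epsilon\ell\rceil,\quad \Lambda=\log\ell,\quad k_n=\lceil\Lambda^3\rceil,\quad \nu=n/12 .$$
For $i=0,1,\dots$ and $\vartheta>0$, define
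$$g_\vartheta(i)=(-\vartheta)^{-i}\prod_{m=0}^{i-1}(k_n-m),\qquad g^*(i)=(-1)^i\frac{2\,i!}{(2i+2)!}\prod_{m=1}^{i}\frac{L^2-m^2}{L}. \tag{3.1}$$

Choose a maximal $\rho$-separated set $\{v_j\}$ in $\mathcal V$, with Voronoi cells $\mathcal C_j$. Each cell lies within distance $\rho$ of $v_j$, and $|\mathcal C_j|\asymp\rho^{d-1}$ by convexity of $\mathcal V$. Partition $\mathcal Z$ into cubes $G$ of side $w=1/\lceil\delta^{-1/\beta}\rceil$. For $z\in G$, put
$$B(z)=\{z'\in G:\ |z'-z|_\infty\le w\ell^{-3/(\beta\wedge1)}\}.$$

The algorithm is as follows.

**[1] Splitting.** Split the sample into two halves. One half is used to score the other, and the roles are then exchanged. From the training half, take three disjoint blocks of size $\lfloor n/6\rfloor$. In each of the last two blocks, retain an independent Poisson$(\nu)$ number of observations, or the whole block if it is too short. Let $N(S)$ and $N^*(S)$ be the resulting counts in a set $S$.

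**[2] Pilot frontier.** For each $j$ and $G$, consider the polynomials $\pi$ of degree at most $\lceil\beta\rceil-1$ such that $\pi(Z_i)\ge T_i$ for all first-block observations with $(V_i,Z_i)\in\mathcal C_j\times G$. On $G$, let $\hat\varphi_j$ minimize $\int_G\pi$ among them. Take the minimizer of least $L_2(G)$ norm, or zero if there is none. Put $\hat\varphi_j^*=\sup_z\hat\varphi_j(z)$.

**[3] Conditional frontier.** Define
$$S_j(z,t)=\{(v,z',t'):\ v\in\mathcal C_j,\ z'\in B(z),\ 0\le t'-t-\hat\varphi_j(z')+\hat\varphi_j(z)\le\rho\}.$$
With $\vartheta=\nu\Lambda|S_j(z,t)|$, put $I_j(z,t)=g_\vartheta\big(N(S_j(z,t))\big)$ and
$$\tilde\varphi_j(z)=\hat\varphi_j(z)+\Delta-\int_{\hat\varphi_j(z)-\Delta}^{\hat\varphi_j(z)+\Delta}I_j(z,t)\,dt .$$

**[4] Unconditional frontier.** Put
$$I_j^*(t)=g^*\big(N^*(\mathcal C_j\times\mathcal Z\times[t,\infty))\big)\prod_{e\in\{0,1\}^r}I_j(e,t),\qquad \tilde\varphi_j^*=\hat\varphi_j^*+\Delta-\int_{\hat\varphi_j^*-\Delta}^{\hat\varphi_j^*+\Delta}I_j^*(t)\,dt .$$

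**[5] Ratios.** For a firm in the other half with $V_i\in\mathcal C_j$, set $\tilde R_i=\tilde\varphi_j(Z_i)/\tilde\varphi_j^*$. If the denominator is zero, set $\tilde R_i=1$.

The procedure uses $\beta$ but not $A$.

**Theorem 1.** *Assume (A1) and (A2). Let $\omega$ be a nonrandom function on $\mathcal Z$ with $\int|\omega|\le1$ and $\sup|\omega|\le n^{1-\eta}$. With probability at least $1-Ce^{-c\ell^2}$, we have $\max_i|\tilde R_i-R_i|\le C\rho_nn^{2\epsilon}$ and*
$$\Big|\frac1n\sum_{i=1}^n\omega(Z_i)(\tilde R_i-R_i)\Big|\le\begin{cases}C\rho_n&\text{if (A3) holds},\\ C\rho_n\ell^4&\text{in general}.\end{cases}$$

By a union bound, the conclusion holds simultaneously for any family of weight functions of polynomial size, such as kernels centred on a grid.

### 3.2 Estimation of the regression

Let $K\ge0$ be a bounded kernel supported in $[-1,1]^r$ and bounded away from zero near the origin. Let $\mathbf m(u)$ list the monomials of degree at most $\lceil s\rceil-1$, starting with $1$. For a bandwidth $h$, put $u_i=(Z_i-z_0)/h$. The local polynomial weights are
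$$W_i=\frac{e_1^\top\hat M^{-1}\mathbf m(u_i)K(u_i)}{nh^r},\qquad \hat M=\frac1{nh^r}\sum_iK(u_i)\mathbf m(u_i)\mathbf m(u_i)^\top,$$
with $W_i=0$ if $\hat M$ is singular.

Our estimator $\tilde\tau_n$ is $\sum_iW_i\tilde R_i$, truncated to $[0,1]$. The *oracle* $\bar\tau_n$ is defined in the same way from the true ratios $R_i$.

**Theorem 2.** *Let $h\to0$ with $nh^r\ge n^\eta$. For $P\in\mathcal F$, we have $|\tilde\tau_n-\bar\tau_n|\le C\rho_n$ with probability at least $1-Ce^{-c\ell^2}$, and*
$$\mathbb E(\tilde\tau_n-\tau)^2\le C\big\{h^{2s}+(nh^r)^{-1}+\rho_n^2\big\}.$$
*For $P\in\mathcal F_0$ the same statements hold with $\rho_n\ell^4$ in place of $\rho_n$.*

Taking $h\asymp n^{-1/(2s+r)}$ and $\eta<2s/(2s+r)$ gives, on $\mathcal F$, the rate
$$\psi_n=n^{-s/(2s+r)}+\rho_n .$$

### 3.3 Confidence intervals for the regression

Define
$$\hat s_n^2=\sum_iW_i^2(\tilde R_i-\tilde\tau_n)^2,\qquad B_n=\sum_iW_i\tau^{Z_i}-\tau .$$
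Here $B_n=O_P(h^s)$ is the ordinary smoothing bias of the oracle.

**Theorem 3.** *Let $h\to0$, $nh^r\ge n^\eta$ and $nh^r\rho_n^2\to0$. Then, uniformly over $P\in\mathcal F_+$,*
$$\frac{\tilde\tau_n-\tau-B_n}{\hat s_n}\xrightarrow{\mathcal L}\mathcal N(0,1),\qquad \frac{\hat s_n^2}{\sum_iW_i^2\sigma^{2,Z_i}}\xrightarrow{P}1 .$$
*If also $nh^{2s+r}\to0$, the interval $\tilde\tau_n\pm\Phi^{-1}(1-\alpha/2)\hat s_n$ has coverage tending to $1-\alpha$, uniformly over $\mathcal F_+$.*

The limit has the oracle's variance and no first-stage bias. To obtain short intervals, take $\eta<2\min\{s/(2s+r),1/D\}$ and choose $h$ so that $(nh^r)^{-1/2}=a_n\psi_n$, where $a_n\to\infty$ arbitrarily slowly. All the bandwidth conditions then hold, whatever $p,q,r$, and the length is of order $a_n\psi_n$.

Under separability the variance is zero and Theorem 3 does not apply. Theorem 2 then gives $\tilde\tau_n=1+O_P(\rho_n)$.

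## 4 Limits on Estimation and Inference

### 4.1 Lower bounds

Below, $\hat\tau_n$ denotes any estimator, possibly randomized.

**Theorem 4.** *There is a constant $A_0$, depending only on $p,q,r,\beta,s,\mathcal V,z_0$, such that the following hold for $A\ge A_0$.*

*(i) We have*
$$\liminf_n\ \inf_{\hat\tau_n}\ \sup_{P\in\mathcal F_+}P\big(|\hat\tau_n-\tau|\ge c\psi_n\big)\ge1/4 .$$
*For $\alpha<1/2$, any intervals with uniform asymptotic coverage at least $1-\alpha$ on $\mathcal F_+$ have maximal expected length at least $c_\alpha\psi_n$, for some $c_\alpha>0$.*

*(ii) For every sequence $\hat\tau_n$ and every positive sequence $\varepsilon_n\to0$, there is a fixed $P\in\mathcal F_+$, with frontiers continuously differentiable in $v$, such that*
$$\limsup_nP\big(|\hat\tau_n-\tau|\ge\varepsilon_n\rho_n\big)\ge1/2 .$$

*(iii) Put $D^*=d+r/2$ if $\beta>2$, or $D^*=d+1+(r-1)/\beta$ if $\beta>1$ and $r\ge2$. Either value may be used when both apply. Then $D^*>D$ and*
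$$\liminf_n\ \inf_{\hat\tau_n}\ \sup_{P\in\mathcal F_0}P\big(|\hat\tau_n-\tau|\ge c\rho_n\ell^{\,2/D-2/D^*}\big)\ge1/4 .$$

The bounds involving $\rho_n$ are proved in a small submodel. There $(V,Z)$ is uniform, the efficiency $T/\varphi(V,Z)$ is uniform and independent of $(V,Z)$, and the conditional DGP near $z_0$ is known. Knowledge of the inefficiency distribution therefore cannot improve the rate. The difficulty comes from other environments, which may raise $\varphi^*$ almost without being observed.

### 4.2 When is the known-frontier rate attainable?

Theorems 2–4 and Section 2.3 give the following.

**Corollary 5.** *Let $A\ge A_0$.*

*(a) The minimax root mean squared error over $\mathcal F$, and over $\mathcal F_+$, is of exact order $\psi_n$. The same holds over $\mathcal F_0$ if $\beta\le1$, or if $r=1$ and $\beta\le2$. In all other cases, the minimax error over $\mathcal F_0$ lies between constant multiples of*
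$$n^{-s/(2s+r)}+\rho_n\ell^{\,2/D-2/D^*}\qquad\text{and}\qquad n^{-s/(2s+r)}+\rho_n\ell^4 .$$

*(b) There is an estimator for which $n^{s/(2s+r)}(\hat\tau_n-\tau)$ is bounded in probability at every $P\in\mathcal F_+$ if and only if*
$$p+q+r/\beta\le2+r/s. \tag{4.1}$$
*Under (4.1), the limit law of Theorem 3 holds with $h\asymp n^{-1/(2s+r)}$.*

For (b), note that $n^{s/(2s+r)}\rho_n$ tends to zero under (4.1), and to infinity otherwise.

The smoothing in (1.2) corresponds to $s=2$. With $\beta=2$, condition (4.1) becomes $p=q=1$, for every $r$. It then holds with equality, so the factor $\log n$ in $\rho_n$ is what makes the first stage negligible.

For $\beta=s=2$ and $p+q\ge3$, no bias correction or resampling scheme can recover the rate in (1.2) throughout $\mathcal F_+$. Indeed, suppose that some intervals have length $O_P(n^{-2/(r+4)})$ at every $P\in\mathcal F_+$. Applying Theorem 4(ii) to their midpoints gives a fixed DGP at which the lower limit of their coverage is at most $1/2$.

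## 5 Conclusions

Under (A1)–(A4), the error in measuring the local impact of the environment has two unavoidable parts. One is the usual error of nonparametric regression. The other, of order $(n\log n)^{-1/(p+q+r/\beta)}$, arises from the envelope of the conditional frontiers. A single estimator attains both orders and, when the ratios are nondegenerate, supports normal confidence intervals.

The results are asymptotic and treat the smoothness indices as known. We make no claim about performance in samples of moderate size. We have not determined the exact power of $\log n$ when (A3) is dropped in the cases of Theorem 4(iii). Convex technologies, classes with more smoothness in $v$, and partial frontiers require separate analyses.

## A Appendix

### A.1 Three lemmas for the upper bound

**Lemma A.1.** *Let $N$ be Poisson with mean $\mu$.*

*(a) $\mathbb Eg_\vartheta(N)=e^{-\mu}(1-\mu/\vartheta)^{k_n}$, and $|g_\vartheta|\le\max(1,k_n/\vartheta)^{k_n}$.*

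*(b) $|g^*|\le e^L$. The function $Q(\mu)=\mathbb Eg^*(N)$ satisfies $Q(0)=1$ and $|Q(\mu)|\le\min\{1,4/(L\mu)\}$.*

*Proof.* Part (a) follows from the binomial theorem, since $g_\vartheta(i)=0$ for $i>k_n$.

For (b), $g^*(i)$ vanishes for $i\ge L$. For smaller $i$, $|g^*(i)|\le L^i/i!\le e^L$. The Chebyshev polynomial of degree $L$ has the expansion
$$\mathsf T_L(1-2y)=\sum_{i=0}^L\frac{(-4y)^i}{(2i)!}\prod_{m=0}^{i-1}(L^2-m^2).$$
Comparison with (3.1) gives
$$Q(\mu)=e^{-\mu}\,\frac{1-\mathsf T_L(1-2y)}{2L^2y},\qquad y=\frac{\mu}{4L}.$$
If $y=\sin^2\phi\le1$, the fraction equals $\sin^2(L\phi)/(L^2\sin^2\phi)$, which is at most $\min\{1,1/(L^2y)\}$. If $y\ge1$, then $|\mathsf T_L(1-2y)|\le(4y)^L$, and so
$$|Q(\mu)|\le\frac{(4ye^{-4y})^L}{L^2y}\le\frac1{L^2y}\le1 .$$
Finally, $1/(L^2y)=4/(L\mu)$. ∎

**Lemma A.2.** *Assume (A1) and (A2), and put $e_j=\varphi(v_j,\cdot)-\hat\varphi_j$. With probability at least $1-Ce^{-c\ell^2}$, for all $j$, all $G$ and all $z,z'\in G$,*
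$$|e_j(z)|\le C\delta,\qquad |e_j(z)-e_j(z')|\le C\delta\,(|z-z'|/w)^{\beta\wedge1}. \tag{A.1}$$

*Proof.* We first record a fact about polynomials $\pi$ of degree at most $\lceil\beta\rceil-1$ on the unit cube. Suppose that $\int\pi\le0$, and that $\pi\ge-1$ at some point of each of $J^r$ congruent subcubes. By equivalence of norms, $\pi\ge-1-C\|\pi\|_\infty/J$ everywhere. Hence
$$\|\pi\|_\infty\le C\int|\pi|\le 2C\int\pi_-\le C'(1+\|\pi\|_\infty/J).$$
For a fixed, sufficiently large $J=J(r,\beta)$, this gives $\|\pi\|_\infty\le C$.

Divide each $G$ into $J^r$ subcubes $G'$. The event
$$\{V\in\mathcal C_j,\ Z\in G',\ T\ge\varphi(V,Z)-\delta\}$$
has probability at least $c\rho^{d-1}w^r\delta\ge c\ell^2/n$. There are at most $n$ such events. With the stated probability, each of them occurs in the first block.

Let $\pi_0$ be the Taylor polynomial of $\varphi(v_j,\cdot)$ at the centre of $G$. On $\mathcal C_j\times G$ we have $|\varphi-\pi_0|\le C_1\delta$, so $\pi_0+C_1\delta$ is feasible in step [2]. Let $\pi$ be any feasible polynomial with no larger integral. Then $\pi-\pi_0-C_1\delta$ has nonpositive integral, and it is at least $-(2C_1+1)\delta$ at a point of each $G'$. The fact above gives $\sup_G|\pi-\pi_0|\le C\delta$. Thus a minimizer exists, by compactness, and the first bound in (A.1) holds.

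The polynomial $\hat\varphi_j-\pi_0$ has gradient at most $C\delta/w$ on $G$. If $\beta>1$, so does the Taylor remainder $\varphi(v_j,\cdot)-\pi_0$. If $\beta\le1$, the polynomials are constant, and we use (A1) together with $w^\beta\le\delta$. This proves the second bound. ∎

Extend the last two blocks by fictitious independent observations, so that $N$ and $N^*$ are exactly independent Poisson processes with intensity $\nu P$. This changes the estimator with probability at most $Ce^{-cn}$. Let $\mathbb E'$ denote expectation over these two processes, with the first block and the scored half held fixed.

**Lemma A.3.** *On the event (A.1), for all $j$ and $z$,*
$$|\tilde\varphi_j(z)-\varphi(v_j,z)|+|\tilde\varphi_j^*-\varphi^*(v_j)|\le C\rho n^{2\epsilon}, \tag{A.2}$$
$$|\mathbb E'\tilde\varphi_j(z)-\varphi(v_j,z)|\le C\rho,\qquad |\mathbb E'\tilde\varphi_j^*-\varphi^*(v_j)|\le C\Delta. \tag{A.3}$$
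*Under (A3), the last bound improves to $C\rho$.*

*Proof.* Since $\delta=o(\Delta)$, both true values lie in their intervals of integration. Therefore
$$\tilde\varphi_j(z)-\varphi(v_j,z)=\int_{\hat\varphi_j(z)-\Delta}^{\hat\varphi_j(z)+\Delta}\big[\mathbb 1\{t>\varphi(v_j,z)\}-I_j(z,t)\big]dt, \tag{A.4}$$
and the analogous identity holds for $\tilde\varphi_j^*$.

Write $S=S_j(z,t)$. Its volume is $\rho|\mathcal C_j||B(z)|$, so $\vartheta\ge c\ell^{-1-3r}$. Lemma A.1 now gives $|I_j|\le e^{C\Lambda^4}$ and $|I_j^*|\le e^{L+C\Lambda^4}$. As $\ell^4e^{C\Lambda^4}=n^{o(1)}$, this proves (A.2).

*The conditional frontier.* By (A1), (A.1) and the definition of $B(z)$, every $(v,z',t')\in S$ satisfies
$$\big|\{t'-\varphi(v,z')\}-\{t-\varphi(v_j,z)\}\big|\le C_2\rho .$$
Put $\mu=\nu P(S)$. For large $n$ we have $\mu\le\nu A|S|\le\vartheta$, so $0\le\mathbb E'I_j(z,t)\le1$ for every $t$.

- If $t>\varphi(v_j,z)+C_2\rho$, then $\mu=0$ and $\mathbb E'I_j(z,t)=1$.
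- If $\varphi(v_j,z)-2\Delta\le t<\varphi(v_j,z)-C_2\rho$, then $S$ lies in the layer. Hence $\mu/\vartheta\ge1/(A\Lambda)$, and $\mathbb E'I_j(z,t)\le e^{-\Lambda^2/A}\le\ell^{-4}$.

By (A.4), the bias is at most $2C_2\rho+2\Delta\ell^{-4}\le C\rho$.

*The envelope.* The sets $B(e)$ for different vertices are disjoint. By independence,
$$\mathbb E'I_j^*(t)=Q(\mu(t))\prod_e\mathbb E'I_j(e,t),\qquad \mu(t)=\nu P(V\in\mathcal C_j,\ T\ge t).$$
Every factor has absolute value at most one, which gives the bound $C\Delta$. All factors equal one when $t>\varphi^*(v_j)+C\rho$.

Now apply (A3) at $v_j$. If the maximum is attained at a vertex, the factor for that vertex is at most $\ell^{-4}$ when $\varphi^*(v_j)-2\Delta\le t<\varphi^*(v_j)-C_2\rho$. The bias is then at most $C\rho$.

Otherwise (2.1) holds. Write $t=\varphi^*(v_j)-u$ with $4A\rho\le u\le2\Delta$. The set
$$\{(v,z,t'):\ v\in\mathcal C_j,\ \varphi(v_j,z)\ge\varphi^*(v_j)-u/4,\ t\le t'\le t+u/2\}$$
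lies in the layer. Consequently $\mu(t)\ge cn\rho^{d-1}u^{1+r/\beta}$. Since $Ln\rho^D\ge\epsilon$, Lemma A.1(b) gives
$$|Q(\mu(t))|\le C(\rho/u)^{1+r/\beta}.$$
The integral of this bound over $u\ge4A\rho$ is at most $C\rho$, because $r/\beta>0$. ∎

### A.2 Proof of Theorem 1

It suffices to treat one scored half. Work on the event (A.1), and put $\Gamma=\rho n^{2\epsilon}$. Our choice of $\epsilon$ gives $\Gamma^2\le\rho$.

The envelope $\varphi^*$ is $A$-Lipschitz and at least $1/A$. Thus $|R(v|z)-R(v_j|z)|\le C\rho$ on $\mathcal C_j$. Expand the quotient $\tilde\varphi_j(Z_i)/\tilde\varphi_j^*$ to first order around the true values. By (A.2), the remainder is at most $C\Gamma^2$. Lemma A.3 therefore yields
$$|\tilde R_i-R_i|\le C\Gamma,\qquad |\mathbb E'\tilde R_i-R_i|\le C\bar\rho,$$
where $\bar\rho=\rho$ under (A3) and $\bar\rho=\Delta$ in general.

With sums restricted to the scored half, define
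$$\omega_j=\frac1n\sum_{i:V_i\in\mathcal C_j}|\omega(Z_i)|,\qquad \zeta_j=\frac1n\sum_{i:V_i\in\mathcal C_j}\omega(Z_i)(\tilde R_i-R_i).$$
The density of $(V,Z)$ is at most $A^2$, so $\mathbb E\omega_j\le C\rho^{d-1}$ and $\mathbb E\sum_j\omega_j\le C$.

A sum $\Sigma$ of independent variables with values in $[0,b]$ satisfies $P(\Sigma\ge2\mathbb E\Sigma+bx)\le e^{-x}$, by Chernoff's bound. Apply this with $b=n^{-\eta}$ and $x=\ell^2$, and take a union bound over the cells. With probability at least $1-Ce^{-c\ell^2}$,
$$\sum_j\omega_j\le C,\qquad \max_j\omega_j\le C(\rho^{d-1}+n^{-\eta}\ell^2)\le Cn^{-5\epsilon}\ell^2 .$$

Under $\mathbb E'$ the $\zeta_j$ are independent, because they use Poisson points from disjoint cells. They satisfy $|\zeta_j|\le C\Gamma\omega_j$ and $|\sum_j\mathbb E'\zeta_j|\le C\bar\rho$. By Hoeffding's inequality, the conditional probability that $|\sum_j(\zeta_j-\mathbb E'\zeta_j)|>\rho$ is at most
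$$2\exp\Big(-\frac{c\rho^2}{\Gamma^2\sum_j\omega_j^2}\Big)\le2\exp(-cn^\epsilon/\ell^2).$$
This proves the theorem. ∎

### A.3 Proofs of Theorems 2 and 3

By (A1) and (A2), the density of $Z$ is bounded above and away from zero. Bernstein's inequality shows that, outside an event of probability $Ce^{-cnh^r}$, the smallest eigenvalue of $\hat M$ is at least $c$ and at most $Cnh^r$ of the weights are nonzero. The weights then reproduce polynomials of degree at most $\lceil s\rceil-1$, and
$$\max_i|W_i|\le\frac C{nh^r},\qquad \sum_i|W_i|\le C,\qquad \sum_iW_i^2\asymp\frac1{nh^r},\qquad |B_n|\le Ch^s. \tag{A.5}$$
The lower bound on $\sum_i W_i^2$ follows from $\sum_i W_i=1$ and the Cauchy–Schwarz inequality. The bound on $B_n$ follows from (A4) and Taylor's formula.

Apply Theorem 1 to each component of $c\,h^{-r}K(u)\mathbf m(u)$, where $u=(z-z_0)/h$. Since $\|\hat M^{-1}\|\le C$, we obtain, with probability at least $1-Ce^{-c\ell^2}$,
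$$\sum_iW_i\tilde R_i-\tau=B_n+\sum_iW_i(R_i-\tau^{Z_i})+\mathrm{Rem}_n,\qquad |\mathrm{Rem}_n|\le C\bar\rho. \tag{A.6}$$
Given $Z_1,\dots,Z_n$, the middle term is a sum of independent centred variables, with variance
$$s_n^2=\sum_iW_i^2\sigma^{2,Z_i}\le C/(nh^r).$$
Truncation to $[0,1]$ is a contraction, and it bounds the loss on the exceptional event. Theorem 2 follows.

On $\mathcal F_+$ we have $s_n^2\asymp(nh^r)^{-1}$. The Berry–Esseen bound for the middle term of (A.6), divided by $s_n$, is
$$C\sum_i|W_i|^3/s_n^3\le C(nh^r)^{-1/2}.$$
Also $\mathrm{Rem}_n/s_n\to0$, because $nh^r\rho^2\to0$. The inequality $\sigma^{2,z}\le\tau^z(1-\tau^z)$ keeps $\tau$ away from $0$ and $1$. Truncation is therefore inactive with probability tending to one.

The sum $\sum_iW_i^2(R_i-\tau^{Z_i})^2$ has conditional mean $s_n^2$ and conditional variance at most $C(nh^r)^{-3}$. Moreover,
$$\max_{i:W_i\ne0}\big|(\tilde R_i-\tilde\tau_n)-(R_i-\tau^{Z_i})\big|\xrightarrow{P}0$$
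by Theorems 1 and 2 and (A4). Hence $\hat s_n/s_n\to1$ in probability. All these bounds are uniform over $\mathcal F_+$. Finally, $B_n/s_n\to0$ when $nh^{2s+r}\to0$. This proves Theorem 3. ∎

### A.4 Two lemmas for the lower bounds

Write TV for total variation distance. The first lemma is Špalek's (2008) construction, with a proof included for completeness.

**Lemma A.4.** *For each $m\ge2$ there are distributions $\Pi_+$ and $\Pi_-$ on $\{0,1\}^{m^2}$ with the same marginals on every set of at most $m$ coordinates, such that $\Pi_+(\mathbf 0)\ge c$ and $\Pi_-(\mathbf 0)=0$. The constant $c>0$ is absolute.*

*Proof.* On the nodes $\mathcal N=\{0,2\}\cup\{1,4,\dots,m^2\}$, put
$$\mathsf w_x=\prod_{y\in\mathcal N\setminus\{x\}}(x-y)^{-1}.$$
These are the weights of a divided difference on $m+2$ nodes, so they annihilate polynomials of degree at most $m$. Direct calculation gives
$$\frac{|\mathsf w_{i^2}|}{|\mathsf w_0|}=\frac{4(m!)^2}{(m-i)!\,(m+i)!\,|i^2-2|}\le\frac4{|i^2-2|}\quad(1\le i\le m),\qquad \frac{|\mathsf w_2|}{|\mathsf w_0|}=\prod_{i=1}^m\Big|1-\frac2{i^2}\Big|^{-1}\le C .$$
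Thus $|\mathsf w_0|\ge c\sum_x|\mathsf w_x|$.

Normalize the positive and negative parts of $\mathsf w$. This gives two distributions on $\mathcal N$ with the same first $m$ moments. One gives mass at least $c$ to zero, and the other gives it none. Draw $H$ from either distribution, and then draw a uniform string with $H$ ones. Given $H$, the probability of any pattern on at most $m$ coordinates is a polynomial in $H$ of degree at most $m$. The marginals therefore agree. ∎

**Lemma A.5.** *Let the vectors $(\xi_{jk})_{k\le m^2}$, $j\le M$, be independent, either all with law $\Pi_+$ or all with law $\Pi_-$. Given these bits, observe independent elements with laws $Q_{jk,\xi_{jk}}$. If $\mathrm{TV}(Q_{jk,0},Q_{jk,1})\le e^{-2}/m$ for all $j,k$, then the two resulting laws of the observations are within $Me^{-m}$ in total variation.*

*Proof.* Put $\mu=e^{-2}/m$. We can write
$$Q_{jk,i}=(1-\mu)Q_{jk}+\mu Q'_{jk,i},\qquad i=0,1,$$
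with probability measures $Q_{jk}$ and $Q'_{jk,i}$. So the data can be generated by selecting each pair $(j,k)$ independently with probability $\mu$, and consulting $\xi_{jk}$ only for the selected pairs.

If at most $m$ pairs are selected for each $j$, the two conditional laws coincide by Lemma A.4. The complementary event has probability at most
$$M\binom{m^2}{m}\mu^m\le M(em\mu)^m=Me^{-m}.\qquad ∎$$

### A.5 Proof of Theorem 4

**Step 1: reduction to testing.** We use the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2). Suppose that two priors place $\tau$, with probability $1-o(1)$, in two intervals at distance $\gamma$ from each other. Suppose also that the corresponding laws of the sample are within $\eta_0+o(1)$ in total variation.

Assigning an estimate to the nearer interval defines a test. Hence, averaged over the two priors,
$$P(|\hat\tau_n-\tau|\ge\gamma/2)\ge(1-\eta_0)/2-o(1). \tag{A.7}$$
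Likewise, a confidence interval with uniform coverage $1-\alpha-o(1)$ meets both intervals with probability at least $1-2\alpha-\eta_0-o(1)$ under either prior. Its length is then at least $\gamma$. It remains to construct such priors.

**Step 2: the base DGP.** Choose a cube $G^*=[0,c_0]^r$ not containing $z_0$. Choose a smooth function $\gamma_0:\mathcal Z\to[0,1]$ that vanishes on $G^*$ and equals one near $z_0$. For large $A$, it equals one on $U$. Let $b:\mathcal V\to[0,1]$ be smooth and nonconstant, with compact support in the interior of $\mathcal V$. For a small fixed $a_0>0$, put
$$\varphi^0(v,z)=|x|_1\{1-a_0b(v)\gamma_0(z)\}.$$
Take $(V,Z)$ uniform, and $T$ conditionally uniform on $[0,\varphi^0(V,Z)]$. The envelope is $|x|_1$ and is attained on all of $G^*$. On $U$ the ratio is $1-a_0b(V)$, which has positive variance.

We shall also use frontiers $\varphi=\varphi^0(1+a\Xi)$, with the same sampling scheme and a small constant $a>0$. The perturbation $\Xi$ will be uniformly small, will have bounded $v$-gradient and bounded $\beta$-Hölder norm in $z$, and will be supported in the product of the interior of $\mathcal V$ with $G^*$. Then (A1), (A2) and the variance condition hold for large $A$. So does (A4), since $\tau^z$ is constant on $U$.

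These technologies are freely disposable. Extend $b$ and $\Xi$ by zero outside $\mathcal V$. The function $\log\varphi-\log|x|_1$ has $v$-gradient $O(a_0+a)$, and the output shares have derivatives at most $1/|y|_1$ in absolute value. For small $a_0$ and $a$, it follows that $\varphi$ increases in each input and $|y|_1/\varphi$ increases in each output.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. For a vector $u$, write $\chi(u)=\prod_i\chi(u^i)$.

**Step 3: the regression term.** Keep the frontier $\varphi^0$ and let $h=n^{-1/(2s+r)}$. Change the conditional density of $V$ to
$$|\mathcal V|^{-1}\big\{1+ah^s\chi((z-z_0)/h)(b(v)-\bar b)\big\},$$
where $\bar b$ is the average of $b$ over $\mathcal V$. This DGP belongs to $\mathcal F_+$, and $\tau$ changes by $a_0ah^s\mathrm{Var}\,b(V)$, the variance being taken under the uniform law. The $\chi^2$ divergence for one observation is at most $a^2h^{2s+r}=a^2/n$. The total variation distance between the samples is thus at most $(e^{a^2}-1)^{1/2}$, which is arbitrarily small for small $a$. Step 1 applies with $\gamma\asymp n^{-s/(2s+r)}$.

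**Step 4: the envelope term.** Fix a closed cube $\mathcal V'$ in the interior of $\mathcal V$. For $\theta\to0$, place in it $M\asymp|\mathcal V'|\theta^{-(d-1)}$ disjoint cubes of side $\theta$, with centres $v_j$ on a lattice of spacing $\theta$. Define
$$\chi_j(v)=\chi\Big(\frac{v-v_j}{\theta}\Big),\qquad \Xi^+_{j,\zeta}(v,z)=\theta\chi_j(v)\,\chi\Big(\frac{z-\zeta}{\theta^{1/\beta}}\Big).$$

In this step take $\theta=\rho_n$ and $m=\lceil\ell\rceil$. Choose $m^2$ disjoint cubes of side $\theta^{1/\beta}$ in $G^*$, with centres $\zeta_k$. Put
$$\Xi=\sum_{j,k}\xi_{jk}\,\Xi^+_{j,\zeta_k},$$
with the bits drawn as in Lemma A.5. By scaling and disjointness of the supports, $\Xi$ has the properties required in Step 2.

Condition (A3) holds as well. For each $v$, the maximum is attained on a set of volume at least $c\theta^{r/\beta}$, and the frontier is within $C\theta$ of its maximum on all of $G^*$. These two facts give (2.1) for $u\le C\theta$ and for $u>C\theta$, respectively. So all these DGPs belong to $\mathcal F_+$.

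Let $O_j=\max_k\xi_{jk}$. The envelope is
$$\varphi^*(v)=|x|_1\Big\{1+a\theta\sum_j\chi_j(v)O_j\Big\}, \tag{A.8}$$
and therefore
$$\tau=1-a_0\bar b-\sum_j\gamma_jO_j,\qquad \gamma_j=\frac1{|\mathcal V|}\int(1-a_0b)\,\frac{a\theta\chi_j}{1+a\theta\chi_j}\,dv\asymp a\theta^d .$$
By Lemma A.4, the two prior means of $\tau$ differ by at least $caM\theta^d$. The prior standard deviations are at most $Ca\sqrt M\theta^d$, and $M\to\infty$. Chebyshev's inequality gives the separation required in Step 1, with
$$\gamma\ge ca|\mathcal V'|\theta. \tag{A.9}$$

To compare the laws of the data, consider a Poisson process with intensity $2nP$. Its total count has a law free of $P$ and is at least $n$ with probability tending to one. On that event, $n$ of its points chosen at random form an independent sample from $P$. It suffices to show that the two mixtures of Poisson processes are within $o(1)$.

Each bit $\xi_{jk}$ affects the intensity only above its own box in $(v,z)$, and these boxes are disjoint. The total variation distance between two Poisson processes is at most the $L_1$ distance between their intensities. Hence the restrictions above a box satisfy
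$$\mathrm{TV}(Q_{jk,0},Q_{jk,1})\le Can\theta^D=Ca/\ell\le e^{-2}/m$$
for small $a$. The process outside the boxes does not depend on the bits. Lemma A.5 bounds the distance between the mixtures by $Me^{-m}\le M/n\to0$.

Step 1 now applies with $\gamma\asymp\rho_n$ and $\eta_0=0$. Together with Step 3, this proves (i).

**Step 5: a fixed DGP.** We superpose perturbations at different scales, as in the individual lower bounds of Antos et al. (2000). Choose disjoint cubes $\mathcal V_1,\mathcal V_2,\dots$ inside $\mathcal V'$. In $\mathcal V_i$, perform Step 4 with amplitude $a/i$ and sample size $n_i$. Choose the $n_i$ increasing so fast that the separation (A.9) is at least $2\varepsilon_{n_i}\rho_{n_i}$ and the error terms in (A.7) are at most $1/i$.

For each $i$, choose between the two priors by an independent fair coin, and add all the perturbations. Their supports in $v$ are disjoint, so the resulting DGP belongs to $\mathcal F_+$ if $n_1$ is large. Their $v$-gradients tend uniformly to zero as $i\to\infty$, so the frontiers are continuously differentiable in $v$.

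Condition on all levels other than $i$. They shift $\tau$ by a fixed amount and do not affect the intensity above $\mathcal V_i$. Step 4 therefore applies unchanged. The prior mean of
$$p_i(P)=P\big(|\hat\tau_{n_i}-\tau|\ge\varepsilon_{n_i}\rho_{n_i}\big)$$
is thus at least $1/2-1/i$. By the reverse Fatou lemma, the prior mean of $\limsup_ip_i(P)$ is at least $1/2$. Some fixed $P$ then satisfies (ii).

**Step 6: dropping (A3).** We now lower the frontier around each bump, so that only a narrow tip rises above $\varphi^0$. The depression is concealed by giving it a random location, as in the mixture arguments of Ingster and Suslina (2003). Put
$$\Theta=(\ell/n)^{1/D},\qquad \theta=\Theta\,\ell^{-2/D^*}=\rho_n\ell^{\,2/D-2/D^*},$$
and, with $u=(z-\zeta)/\Theta^{1/\beta}$,
$$\Xi^-_{j,\zeta}(v,z)=\Theta\,\chi\Big(\frac{v-v_j}{\Theta}\Big)\chi(u)\,\pi(u).$$
The choice of $\pi$ and $\zeta$ depends on the case.

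- If $\beta>2$, take $\pi(u)=|u|^2$ and $\zeta$ in the interior of $G^*$.
- If $\beta>1$ and $r\ge2$, take $\pi(u)=u^1$ and $\zeta$ on the face $z^1=0$.

In both cases $\Xi^-_{j,\zeta}\ge0$ for $z\in\mathcal Z$, and $\Xi^-_{j,\zeta}(v,\zeta)=0$. The perturbation $\Xi_{j,\zeta}=\Xi^+_{j,\zeta}-\Xi^-_{j,\zeta}$ therefore has maximum $\theta\chi_j(v)$ over $z$.

For large $n$, both cutoffs in $\Xi^-_{j,\zeta}$ equal one on the support of $\Xi^+_{j,\zeta}$. Thus $\Xi_{j,\zeta}$ can be positive only at points of that support where $\pi(u)<\theta/\Theta$. The volume of this set is at most
$$C\theta^{d-1}\Theta^{r/\beta}(\theta/\Theta)^{r/2}\qquad\text{or}\qquad C\theta^{d-1}\Theta^{1/\beta}(\theta/\Theta)\,\theta^{(r-1)/\beta}$$
in the two cases, respectively. In either case,
$$n\int(\Xi_{j,\zeta})_+\le Cn\Theta^D(\theta/\Theta)^{D^*}=C/\ell. \tag{A.10}$$

The cube $G^*$ contains at least $c\Theta^{-1/\beta}$ disjoint windows of side $\Theta^{1/\beta}$ with centres of the required type. In the second case these are half-cubes along the face, and this count is where $r\ge2$ is needed.

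Colour the indices $j$ by their lattice coordinates modulo $\lceil\Theta/\theta\rceil$. The number of colours is bounded by a power of $\ell$. Cubes of side $\Theta$ centred at points $v_j$ of the same colour have disjoint interiors. To each pair consisting of a colour and an index $k\le m^2$, assign its own group of
$$K_n=\lceil n^{1/(2\beta D)}\rceil$$
windows. There are enough windows for large $n$.

When $\xi_{jk}=1$, add $\Xi_{j,\zeta}$, where $\zeta$ is the centre of a window drawn uniformly and independently from the assigned group. Different bits then act on disjoint regions. The total perturbation has the properties required in Step 2, so the DGP belongs to $\mathcal F_0$. Equations (A.8) and (A.9) remain valid.

It remains to check the hypothesis of Lemma A.5. Let $\mathsf l_0$ be the base intensity. Let $\mathsf l_\zeta$ be the intensity perturbed by $\Xi_{j,\zeta}$, with its part above $\varphi^0$ deleted. By (A.10), this deletion changes the law by at most $Ca/\ell$ in total variation.

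The perturbation has size at most $C\Theta$ and is supported on a box of volume at most $\Theta^{D-1}$. Therefore
$$\int\frac{(\mathsf l_\zeta-\mathsf l_0)^2}{\mathsf l_0}\le Can\Theta^D=Ca\ell .$$
Under the base law, the likelihood ratio of a Poisson process with intensity $\mathsf l_\zeta$ has mean one. Its second moment is the exponential of this integral, and so is at most $n^{Ca}$. The likelihood ratios for different windows are independent, so their average has variance at most $n^{Ca}/K_n$. It follows that
$$\mathrm{TV}(Q_{jk,0},Q_{jk,1})\le Ca/\ell+(n^{Ca}/K_n)^{1/2}\le e^{-2}/m$$
for small fixed $a$ and large $n$. Lemma A.5 and Step 1, with $\gamma\asymp\theta$, prove (iii). ∎
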